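# On the Lattice Width of Fully Supported Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A feasible convex program with $n$ continuous and $d$ integer variables has at most $(n+1)2^d-1$ support constraints. The standard examples attaining this bound are built on the binary cube. We ask how far from binary such an example can be when its integer domain is minimal, that is, when it consists of only $2^d$ points whose convex hull contains no other integer point. These domains are the vertex sets of the empty lattice polytopes with $2^d$ vertices. For every $d$ we construct one on which each nonzero integer linear form has range at least $2d-15d^{2/3}$. By a recent flatness theorem of Wang and Xue, some form always has range below $2d$, so the construction is asymptotically optimal. The domain carries a mixed-integer linear program with $(n+1)2^d-1$ support constraints for every $n$. Our results concern the number of support constraints, and not the tail bounds on the violation probability that are derived from it.

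## I. INTRODUCTION

The scenario approach replaces an uncertain constraint by finitely many random samples of it. Its guarantees depend on the number of *support constraints*, those whose individual removal lowers the optimal value [1], [2]. Calafiore, Lyons and Fagiano [3] carried this theory over to decisions in $\mathbb R^n\times\mathbb Z^d$. Using Helly-type theorems for that space [4], [5], [6], they showed that a feasible problem has at most $(n+1)2^d-1$ support constraints, and they called a problem *fully supported* when equality holds. More general domains are treated in [7].

The fully supported examples of [3], in dimensions two and three, stay fully supported when the domain is cut down to $\{0,1\}^d$. This raises the question whether the worst case is always caused by binary variables, possibly hidden by a change of coordinates. If so, the bound could be lowered on domains that contain no such variables.

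The question should be asked of domains with no superfluous points, since a domain can always be enlarged or dilated. A fully supported integer problem needs at least $2^d$ points. We call its domain *minimal* if it has exactly $2^d$ points and their convex hull contains no other integer point. The distance from the binary case is measured by the *lattice width*, the smallest range of a nonzero integer linear form on the domain. A domain has width at most one exactly when some coordinate becomes binary after an affine unimodular transformation.

Minimal domains are the vertex sets of *empty* lattice polytopes with $2^d$ vertices, where empty means that the vertices are the only integer points. For $d\le3$ they have width one, by a theorem of Howe [8]. In higher dimension, wide examples with few vertices are known. Sebő [9] constructed empty simplices of width $d-2$. Doolittle, Katthän, Nill and Santos [11] reached about $1.1346\,d$, the largest width of an empty lattice polytope that we have found in the literature. If integer points are forbidden only in the interior, Mayrhofer, Schade and Weltge [12] obtain simplices of width $2d-O(\sqrt d)$. Wang and Xue [13] recently proved that every such convex body has width below $2d$.

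In this paper we construct, for every $d$, an empty lattice polytope with exactly $2^d$ vertices and width at least $2d-15d^{2/3}$. Thus one domain attains the support constraint bound exactly and the flatness bound asymptotically. In particular, the bound of [3] cannot be lowered even by one on empty polytopes of width $(2-\eta)d$, for any fixed $\eta>0$ and large $d$.

Two ingredients come from earlier work. The exponential averaging in (3) and the argument for Lemma 3(ii) are adapted from [12]. The cyclic arrangement of blocks in Theorem 2 follows Sebő [9] and Codenotti and Santos [10, Lemma 8.1]. The new step is to cut a cube in half so that, modulo the all-ones vector, it has the largest possible number of points for an empty polytope and is still compatible with a convex set of nearly maximal width.

Section II characterizes minimal domains and bounds their width from above. Section III gives the construction and the main result. Section IV contains a numerical example, and Section V concludes.

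## II. MINIMAL DOMAINS

We consider problems

$$\mathrm P[K]:\quad \min_{x\in\Omega}\ c^\top x\quad\text{s.t.}\quad f_j(x)\le0,\ \ j\in K, \tag{1}$$

where $K$ is finite, the $f_j$ are convex functions on $\mathbb R^{n+d}$, the domain $\Omega\subset\mathbb R^n\times\mathbb Z^d$ is compact, and $d\ge1$. The optimal value is $J^*(K)$.

**Definition 1 (Support Constraints [3]):** Constraint $j$ is a *support constraint* if $J^*(K\setminus j)<J^*(K)$. A feasible problem is *fully supported* if it has $(n+1)2^d-1$ support constraints, which is the maximum by [3, Corollary 1].

**Definition 2 (Minimal Domain):** A set $V\subset\mathbb Z^d$ is a *minimal domain* if $|V|=2^d$, $\operatorname{conv}(V)\cap\mathbb Z^d=V$, and some problem (1) with $n=0$ and $\Omega=V$ is fully supported.

**Definition 3 (Free Set):** A finite set $V\subset\mathbb Z^d$ is *free* if no convex combination of two or more distinct points of $V$, with positive weights, is an integer point.

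Equivalently, $V$ is the vertex set of an empty lattice polytope.

### A. Support Constraints on Free Sets

The link between free sets and Helly numbers goes back to Hoffman [5]. We prove the version that we need.

**Theorem 1:** A set $V\subset\mathbb Z^d$ with $2^d$ points is a minimal domain if and only if it is free. In that case, for every $n\ge0$ there is a fully supported problem with linear constraints and $\Omega=[-n,n]^n\times V$. The integer parts of its optimal solution, and of the optimal solutions after removal of one constraint, are exactly the points of $V$.

*Proof:* Let $V$ be a minimal domain and take a fully supported problem on it. Let $x_0$ be optimal, and let $x_j$ be optimal after removal of support constraint $j$. Then $x_j$ violates constraint $j$ and no other. The point $x_0$ violates none and has a larger objective value than every $x_j$. Each of these $2^d$ points therefore lies outside a convex set containing all the others. So they are distinct, they exhaust $V$, and they are vertices of $\operatorname{conv}(V)$. Hence $V$ is free.

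Conversely, let $V$ be free, so that $\operatorname{conv}(V)\cap\mathbb Z^d=V$. For $v\in V$ choose an affine function $g_v$ with $g_v(v)=0$ and $g_v\ge1$ on $V\setminus\{v\}$. For $y\in\mathbb R^n$ put $s_i(y)=y_i$ for $1\le i\le n$, and $s_0(y)=-\sum_i y_i$. Define

$$F_{v,i}(y,z):=s_i(y)+1-(n+1)g_v(z),\qquad v\in V,\quad 0\le i\le n.$$

Fix $v_0\in V$ and minimize $F_{v_0,0}$ subject to $F_{v,i}\le0$ for all other pairs $(v,i)$. The constant term of the objective is immaterial.

For every $v$ and $y$ we have $\sum_iF_{v,i}(y,v)=n+1$. A feasible point must therefore have $z=v_0$ and objective value at least $n+1$.

Let $y^i\in[-n,n]^n$ be the point with $s_i=n$ and $s_{i'}=-1$ for $i'\ne i$. At $(y^i,v)$ the function $F_{v,i}$ equals $n+1$, and all the other functions are nonpositive. Hence the optimal value is $n+1$, attained at $(y^0,v_0)$. Removing constraint $(v,i)$ lowers it to at most zero, and by the same sum identity a value below $n+1$ requires $z=v$. So all $(n+1)2^d-1$ constraints are support constraints. The case $n=0$ shows that $V$ is a minimal domain. ∎

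### B. An Upper Bound on the Width

**Definition 4 (Lattice Width):** The *lattice width* of a compact set $V\subset\mathbb R^d$ is

$$w(V):=\min_{a\in\mathbb Z^d\setminus\{0\}}\ \max_{v,v'\in V}\ a^\top(v-v').$$

**Fact 1 (Wang and Xue [13]):** A convex body in $\mathbb R^d$ whose interior contains no integer point has lattice width at most $2d/(d+1)^{1/d}$.

**Corollary 1:** Every minimal domain $V\subset\mathbb Z^d$ satisfies $w(V)<2d$.

*Proof:* By Theorem 1, all integer points of $\operatorname{conv}(V)$ are vertices. Apply Fact 1, noting that a lattice polytope without interior has width zero. ∎

Fact 1 is used only for this upper bound. The construction below does not depend on it.

## III. WIDE MINIMAL DOMAINS

We first build a free set of maximum size, together with a list of long integer vectors. We then take a product of such sets and translate a few of its fibers by these vectors.

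### A. A Half Cube and Its Shifts

Fix integers $r\ge3$ and $m\ge2$. A *block* has coordinates indexed by the disjoint union

$$I=A\cup\{1,\dots,m\}\cup B,\qquad |A|=|B|=2r.$$

We call $\{1,\dots,m\}$ the *chain*. Vectors in $\mathbb R^I$ are regarded modulo multiples of the all-ones vector $\mathbf 1$, and a vector is called *integral* if all differences of its coordinates are integers.

The map $x\mapsto(x_i-x_1)_{i\ne1}$ identifies this quotient with $\mathbb R^{|I|-1}$ and its integral points with $\mathbb Z^{|I|-1}$. Integer linear forms correspond to vectors $a\in\mathbb Z^I$ with coordinate sum zero. One such form is

$$\lambda(x):=\sum_{i\in A}x_i-\sum_{i\in B}x_i.$$

Define the *half cube*

$$H:=\{b\in\{0,1\}^I:\ \lambda(b)>0,\ \text{ or }\ \lambda(b)=0\text{ and }b_1=0\}. \tag{2}$$

It contains every 0/1 vector supported on $A$, including the zero vector.

**Lemma 1:** Modulo $\mathbf 1$, the set $H$ is free and has $2^{|I|-1}$ points.

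*Proof:* Exactly one of $b$ and $\mathbf 1-b$ lies in $H$. Since $\mathbf 1\notin H$, the points of $H$ remain distinct in the quotient.

Let $q\in[0,1]^I$ be an integral convex combination of points of $H$, with positive weights. If $q$ is not constant, two of its coordinates are $0$ and $1$, and so $q\in\{0,1\}^I$. If $q$ is constant, then $\lambda(q)=0$. Every point $b$ in the combination then has $\lambda(b)=0$ and hence $b_1=0$, which gives $q=0$. In both cases $q$ is a vertex of the cube, so only one point is involved. ∎

Let $T$ be the set of all $x\in\mathbb R^I$ with $\lambda(x)>0$ for which there are real numbers $\varphi_1,\dots,\varphi_{m+1}$ satisfying

$$\begin{aligned}
&x_i\le\varphi_1 &&(i\in A),\\
&x_i\ge\varphi_i,\qquad \varphi_{i+1}=\Big(1-\frac1r\Big)\varphi_i+\frac{x_i-1}{r} &&(1\le i\le m),\\
&x_i\ge\varphi_{m+1} &&(i\in B).
\end{aligned} \tag{3}$$

All conditions are linear in $(x,\varphi)$, so $T$ is convex. The next lemma rests on one observation: the sequence $\varphi_i$ cannot descend across an open unit interval that contains no coordinate of $x$.

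**Lemma 2:** Let $x\in T$ and $0<\theta\le1$, and let $q\in[0,1-\theta]^I$ satisfy $\lambda(q)\ge0$. Then $\theta x+q$ is not integral.

*Proof:* Suppose that $z=\theta x+q$ is integral. Since $\lambda(z)>0$ and $|A|=|B|$, there are $\alpha\in A$ and $\beta\in B$ with $z_\alpha>z_\beta$. Put $U=\{i\in I:z_i\ge z_\alpha\}$, so that $\alpha\in U$ and $\beta\notin U$.

For $i\in U$ and $j\notin U$ we have $z_i-z_j\ge1$, and therefore

$$\theta(x_i-x_j)\ge1-(q_i-q_j)\ge\theta.$$

Let $\xi=\max_{j\notin U}x_j$. Then $x_i\le\xi$ for $i\notin U$, and $x_i\ge\xi+1$ for $i\in U$.

We have $\varphi_1\ge x_\alpha>\xi$. If $\varphi_i>\xi$ for some $i\le m$, then $x_i>\xi$, hence $x_i-1\ge\xi$, and (3) gives $\varphi_{i+1}>\xi$. By induction $x_\beta\ge\varphi_{m+1}>\xi$, which contradicts $\beta\notin U$. ∎

We now select points of $T$ that are far apart. For a nonnegative $\mu\in\mathbb R^I$, set $\varphi_i=\frac1r\sum_{l=i}^m(1-\mu_l)$, so that $\varphi_{m+1}=0$. Define $x(\mu)$ by

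$$x_i=\varphi_1-\mu_i\ \ (i\in A),\qquad x_i=\varphi_i+\mu_i\ \ (1\le i\le m),\qquad x_i=\mu_i\ \ (i\in B).$$

Then (3) holds, and

$$\lambda(x(\mu))=2m-2\sum_{i=1}^m\mu_i-\sum_{i\in A\cup B}\mu_i. \tag{4}$$

With $e_u$ denoting a unit vector, put

$$\mu^0=0,\qquad \mu^u=(m-1)e_u\ \ (1\le u\le m),\qquad \mu^u=2(m-1)e_u\ \ (u\in A\cup B).$$

The *shifts* of the block are

$$t^u:=r\,x(\mu^u),\qquad u\in I\cup\{0\}.$$

They have integer coordinates. By (4) we have $\lambda(x(\mu^u))\ge2$, so $t^u/r\in T$.

**Lemma 3:** Let $a\in\mathbb Z^I$ be nonzero with coordinate sum zero.

(i) For $u\in A\cup B$ we have $|a^\top(t^u-t^0)|=2r(m-1)|a_u|$.

(ii) If $a$ vanishes on $A\cup B$, there are $u,u'$ in the chain with $a^\top(t^u-t^{u'})\ge(2r-1)(m-1)$.

*Proof:* Part (i) holds because $t^u-t^0=\pm2r(m-1)e_u$.

For (ii), put $S_u=a_1+\dots+a_u$. For $i,u$ in the chain, coordinate $i$ of $(t^u-t^0)/(m-1)$ equals $-1$ if $i<u$, equals $r-1$ if $i=u$, and vanishes if $i>u$. Hence

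$$a^\top(t^u-t^0)=(m-1)\big((r-1)a_u-S_{u-1}\big).$$

The integer sequence $S_0,\dots,S_m$ is not constant, and $S_0=S_m=0$. It therefore leaves its minimum at some step $u$ and its maximum at some step $u'$. For these steps $a_u\ge1$, $a_{u'}\le-1$ and $S_{u'-1}-S_{u-1}\ge1$. Thus

$$a^\top(t^u-t^{u'})\ge(m-1)\big(2(r-1)+1\big).\qquad∎$$

### B. Main Result

**Theorem 2:** Let $r\ge3$ and $m\ge2$ be integers and put $L=r+3$. Let $m_1,\dots,m_L$ be integers with $m\le m_l\le4^r-4r-1$, and put $d=\sum_l(m_l+4r-1)$. Then there is a free set $V\subset\mathbb Z^d$ with

$$|V|=2^d\qquad\text{and}\qquad w(V)\ge(2r-1)(m-2).$$

*Proof:* Take $L$ blocks, numbered modulo $L$. Block $l$ has chain length $m_l$, index set $I_l$, half cube $H_l$, convex set $T_l$ and shifts $t^{l,u}$. We use the same labels $A=\{\alpha_1,\dots,\alpha_{2r}\}$ in every block. By Lemma 1, the product $Q=H_1\times\dots\times H_L$ consists of $2^d$ points of $\mathbb Z^d$. Write $b^{(l)}$ for block $l$ of a point $b$.

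*Construction.* For $j=1,\dots,L$, let $p^j$ be the unit vector at $\alpha_j$. This is possible because $L\le2r$. For each $j$, choose distinct 0/1 vectors $\tau^{j,u}$ supported on $A$, one for every $u\in I_j\cup\{0\}$. This is possible because $|I_j|+1\le4^r$. Define the *fibers*

$$E_{j,u}:=\{b\in Q:\ b^{(j+1)}=\tau^{j,u},\ \ b^{(l)}=p^j\text{ for all }l\ne j,j+1\}.$$

Membership in $E_{j,u}$ does not depend on block $j$.

The fibers are pairwise disjoint. For equal $j$, block $j+1$ distinguishes them. For $j\ne j'$, any block outside $\{j,j+1,j',j'+1\}$ does, and such a block exists since $L\ge6$.

For $b\in E_{j,u}$, let $\hat b$ be the point obtained by adding $t^{j,u}$ to block $j$. For all other $b\in Q$, let $\hat b=b$. Put $V=\{\hat b:b\in Q\}$.

*Freeness.* Let $z=\sum_{b\in R}\omega_b\hat b$ be a convex combination with positive weights, where $R\subset Q$. Suppose that every block of $z$ is integral. We show that $|R|=1$. This proves that $V$ is free. It also proves that $|V|=2^d$, because two coinciding images would have an integral midpoint.

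Let $W_j$ be the total weight on $\bigcup_uE_{j,u}$, and choose $l$ for which $W_l$ is smallest. We claim that $W_l=0$.

Suppose that $W_l>0$. Block $l$ of $z$ equals

$$rW_l\,x+q,\qquad q=\sum_{b\in R}\omega_b\,b^{(l)},$$

where $x$ is a convex combination of the vectors $t^{l,u}/r$. Thus $x\in T_l$. Also $q\ge0$ and $\lambda(q)\ge0$.

There are $r+1$ indices $j\notin\{l-1,l\}$. For each of them, the points of $\bigcup_uE_{j,u}$ have $b^{(l)}=p^j$ and carry weight $W_j\ge W_l$. Any given coordinate vanishes in at least $r$ of these unit vectors. Hence every coordinate of $q$ is at most $1-rW_l$. Lemma 2 with $\theta=rW_l$ now shows that block $l$ of $z$ is not integral. This contradiction proves the claim.

Let $\mathcal J=\{j:W_j>0\}$. If $l'\notin\mathcal J$, no point of $R$ is shifted in block $l'$, and Lemma 1 gives

$$\text{all points of }R\text{ agree in block }l'. \tag{5}$$

Apply (5) to block $l$. Each $j\in\mathcal J\setminus\{l-1\}$ contributes a point with $b^{(l)}=p^j$, so there is at most one such $j$. Hence $|\mathcal J|\le2$, and three cases remain.

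- If $\mathcal J=\{j,j'\}$ with $j\ne j'$, apply (5) to a block outside $\{j,j+1,j',j'+1\}$. This gives $p^j=p^{j'}$, which is false.
- If $\mathcal J=\{j\}$, the points of $R$ agree outside block $j$. One of them lies in some $E_{j,u}$, so all of them do. After subtracting the integer vector $t^{j,u}$ from block $j$ of $z$, Lemma 1 shows that they agree in block $j$ as well.
- If $\mathcal J=\emptyset$, they agree in every block by (5).

Therefore $|R|=1$.

*Width.* Let $a=(a^{(1)},\dots,a^{(L)})$ be a nonzero integer form, so that each $a^{(l)}$ has coordinate sum zero. Let $v^{j,u}\in V$ be the image of the point of $E_{j,u}$ whose block $j$ is zero. Then

$$a^\top(v^{j,u}-v^{j,u'})=a^{(j)\top}(t^{j,u}-t^{j,u'})+a^{(j+1)\top}(\tau^{j,u}-\tau^{j,u'}). \tag{6}$$

Let $\gamma$ be the largest absolute value of a coefficient of $a$ on $A\cup B$, over all blocks. The last term of (6) has absolute value at most $2r\gamma$.

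If $\gamma\ge1$, choose $j$ and $u$ at which it is attained, and take $u'=0$. By Lemma 3(i), the absolute value of (6) is at least $2r(m-1)\gamma-2r\gamma\ge2r(m-2)$.

If $\gamma=0$, choose $j$ with $a^{(j)}\ne0$. By Lemma 3(ii), the value of (6) is at least $(2r-1)(m-1)$ for suitable $u,u'$.

Both bounds are at least $(2r-1)(m-2)$. ∎

Choosing the parameters gives our main result. Its second part shows that the absence of binary variables is not due only to the few shifted points.

**Theorem 3:** For every $d\ge1$ there is a minimal domain $V\subset\mathbb Z^d$ such that

$$w(V)\ge2d-15d^{2/3}. \tag{7}$$

Moreover, for every $a\in\mathbb Z^d\setminus\{0\}$ and every $\nu\in\mathbb Z$,

$$\big|\{v\in V:a^\top v\in\{\nu,\nu+1\}\}\big|\le\Big(\frac34+2d^{-1/6}\Big)2^d. \tag{8}$$

*Proof:* For $d\le421$ the right side of (7) is negative and that of (8) exceeds $2^d$, so the unit cube suffices.

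Let $d\ge422$ and put

$$r=\lfloor d^{1/3}\rfloor\ge7,\qquad k=\Big\lfloor\frac d{r+3}\Big\rfloor,\qquad m=k-4r+1.$$

Since $r^3\ge(4r+1)(r+3)$, we have $k\ge4r+1$ and $m\ge2$. Write $d$ as a sum of $r+3$ terms, each equal to $k$ or $k+1$. These block dimensions correspond to chain lengths $m_l\in\{m,m+1\}$. They satisfy

$$m_l+4r+1\le k+3\le(r+1)^2+3\le4^r.$$

Theorems 1 and 2 therefore give a minimal domain $V$ with

$$w(V)\ge(2r-1)\Big(\frac d{r+3}-4r-2\Big)\ge2d-\frac{7d}{r+3}-8r^2\ge2d-15d^{2/3}.$$

For (8), choose a block $j$ with $a^{(j)}\ne0$ and indices $i,i'$ with $a^{(j)}_i>0>a^{(j)}_{i'}$. Partition $\{0,1\}^{I_j}$ into quadruples whose members agree outside $\{i,i'\}$. On each quadruple $a^{(j)}$ has range at least two. So, for any fixed values of the other blocks, at most three of its members give $a^\top b\in\{\nu,\nu+1\}$.

A quadruple containing a point with $\lambda\ge3$ lies entirely in $H_j$. For a uniformly random point of the cube, $\lambda+2r$ is binomial with parameters $4r$ and $1/2$, so each value of $\lambda$ has probability at most $(2\pi r)^{-1/2}$. The half cube contains half of the points with $\lambda=0$. Hence the points with $\lambda\le2$ form at most a fraction $5(2\pi r)^{-1/2}<2r^{-1/2}$ of $H_j$. It follows that at most a fraction $\frac34+\frac12r^{-1/2}$ of $Q$ satisfies $a^\top b\in\{\nu,\nu+1\}$.

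At most $L\,4^r\,2^{k+1}$ points of $Q$ are shifted. Since $L\le2^r$ and $d-k-1\ge9k-1\ge36r$, they form a fraction of at most $2^{-33r}\le\frac12r^{-1/2}$. Finally, $r^{-1/2}\le2d^{-1/6}$, which proves (8). ∎

**Corollary 2:** The largest lattice width of a minimal domain in $\mathbb Z^d$, or equivalently of an empty lattice polytope with $2^d$ vertices, lies between $2d-15d^{2/3}$ and $2d$. For every $n\ge0$ there is a mixed-integer linear program with $(n+1)2^d-1$ support constraints whose integer domain is minimal and satisfies (7) and (8).

*Proof:* Combine Theorem 1, Corollary 1 and Theorem 3. ∎

**Remark 1:** Draw $N\ge(n+1)2^d-1$ constraints independently and uniformly from those of Corollary 2, together with one vacuous constraint. With positive probability each nonvacuous constraint appears exactly once, and the random program is then fully supported. So the worst-case count that enters the binomial tail bound of [3] is attained on these domains. This does not make the tail bound itself tight. For $n=0$, the union bound of [14] shows that the violation probability exceeds $\epsilon$ with probability at most $2^d(1-\epsilon)^N$.

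## IV. A NUMERICAL EXAMPLE

Howe's theorem [8] states that every three-dimensional empty lattice polytope has width one. We show that a minimal domain without binary variables exists already for $d=4$.

With indices modulo four, let $V_4$ be obtained from $\{0,1\}^4$ by replacing each unit vector $e_{i+1}$ with $2e_i+e_{i+1}$.

To see that $V_4$ is free, consider an integer convex combination of its points. Only $(1,1,1,1)$ has coordinate sum four, and all other points have a smaller sum. Unless the combination is this single point, it therefore has a zero coordinate, say $x_4=0$. All points involved then have $x_4=0$. On such points $x_3$ is binary, so they also share the value of $x_3$. The possible pairs $(x_1,x_2)$ are

$$(0,0),(1,1),(2,1)\ \text{ if }x_3=0,\qquad (0,1),(0,2),(1,0),(1,1)\ \text{ if }x_3=1.$$

These are the vertices of a unimodular triangle and of a unimodular parallelogram, and both sets are free.

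For the width, let $a\ne0$ be an integer vector. After a cyclic rotation and a change of sign we may assume $a_1=\max_i|a_i|$. If $a_2\ge0$, the values of $a$ at $(2,1,0,0)$ and at the origin differ by at least two. If $a_2<0$, its values at $(2,1,0,0)$ and $(0,2,1,0)$ differ by $2a_1-a_2-a_3\ge2$. Since each coordinate has range two, $w(V_4)=2$.

A fully supported problem on this domain is

$$\begin{aligned}
\min_{x\in V_4}\ \ &-x_1-x_2-x_3-x_4\\
\text{s.t.}\ \ &x_1+x_2+x_3+x_4\le3,\\
&x_i\le1, &&i=1,\dots,4,\\
&2x_i+x_{i+1}+3x_{i+2}-x_{i+3}\le5, &&i=1,\dots,4,\\
&-x_i+2x_{i+1}-4x_{i+2}-2x_{i+3}\le0, &&i=1,\dots,4,\\
&x_i-x_{i+1}+x_{i+2}-x_{i+3}\le1, &&i=1,2.
\end{aligned}$$

Each of the $15$ constraints excludes exactly one point of $V_4$. For $i=1$, the five lines exclude $(1,1,1,1)$, $(2,1,0,0)$, $(1,1,1,0)$, $(1,1,0,0)$ and $(1,0,1,0)$, respectively. Only the origin is feasible, and all $15$ constraints are support constraints.

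In larger dimensions, Theorem 2 with equal chain lengths gives the following values.

| $r$ | $m$ | dimension $d$ | guaranteed width | ratio to $d$ |
|---|---|---|---|---|
| 7 | 99 | 1,260 | 1,261 | above 1 |
| 20 | 400 | 11,017 | 15,522 | above 1.40 |
| 100 | 10,000 | 1,071,097 | 1,989,602 | above 1.85 |

## V. CONCLUSIONS

We showed that the bound of $(n+1)2^d-1$ support constraints is attained on minimal domains of lattice width $2d-o(d)$, which is the most that the flatness theorem allows. The worst case therefore does not require binary variables in any coordinate system. In geometric terms, requiring an empty lattice polytope to have the maximum number of vertices does not reduce its largest possible width to first order.

The second-order term remains open. Our construction falls short of $2d$ by at most $15d^{2/3}$, while Fact 1 forces a deficit of order $\log d$. It is also open how far the constant $3/4$ in (8) can be lowered.

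## REFERENCES

[1] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, no. 1, pp. 25–46, 2005.

[2] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, no. 3, pp. 1211–1230, 2008.

[3] G. C. Calafiore, D. Lyons, and L. Fagiano, "On mixed-integer random convex programs," in *Proc. IEEE Conference on Decision and Control*, 2012, pp. 3508–3513.

[4] J.-P. Doignon, "Convexity in cristallographical lattices," *Journal of Geometry*, vol. 3, no. 1, pp. 71–85, 1973.

[5] A. J. Hoffman, "Binding constraints and Helly numbers," *Annals of the New York Academy of Sciences*, vol. 319, pp. 284–288, 1979.

[6] G. Averkov and R. Weismantel, "Transversal numbers over subsets of linear spaces," *Advances in Geometry*, vol. 12, pp. 19–28, 2012.

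[7] J. A. De Loera, R. N. La Haye, D. Oliveros, and E. Roldán-Pensado, "Beyond chance-constrained convex mixed-integer optimization: a generalized Calafiore-Campi algorithm and the notion of $S$-optimization," arXiv:1504.00076, 2015.

[8] H. E. Scarf, "Integral polyhedra in three space," *Mathematics of Operations Research*, vol. 10, no. 3, pp. 403–438, 1985.

[9] A. Sebő, "An introduction to empty lattice simplices," in *Integer Programming and Combinatorial Optimization*, 1999, pp. 400–414.

[10] G. Codenotti and F. Santos, "Hollow polytopes of large width," *Proceedings of the American Mathematical Society*, vol. 148, no. 2, pp. 835–850, 2020.

[11] J. Doolittle, L. Katthän, B. Nill, and F. Santos, "Empty simplices of large width," *Forum of Mathematics, Sigma*, vol. 13, e21, 2025.

[12] L. Mayrhofer, J. Schade, and S. Weltge, "Lattice-free simplices with lattice width $2d-o(d)$," arXiv:2111.08483, 2021.

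[13] J. Wang and F. Xue, "The flatness and subspace flatness conjectures," preprint, arXiv:2612.28987, 2026.

[14] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, vol. 19, no. 2, pp. 674–699, 2008.
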